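# Balancing helps when there is nothing to balance: sharp error rates for counterfactual regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual regression (CFR) estimates individual treatment effects by fitting outcomes on a learned representation while penalizing the Wasserstein distance between treated and control units. The penalty was designed against confounding and is regarded as redundant in a randomized trial. We show that under overlap the reverse holds. Suppose the outcomes are Lipschitz functions of $k$ unknown linear features of $d$ covariates, $3\le k<d$, and these features have imbalance $\delta$. With linear representations, sample size $n$ and batch size $b$, the worst-case error of CFR at its best penalty weight is of exact order
$$n^{-1/d}\,\frac{\delta+b^{-1/k}}{\delta+b^{-1/d}},$$
against $n^{-1/d}$ without the penalty. So in a trial, full-batch CFR replaces $d$ by $k$, while any fixed amount of confounding cancels the gain, even if the weight is chosen in hindsight. A similar reversal holds for neural representations on one fixed smooth problem. We identify the optimal order of the weight, and show that balancing placebo labels in place of the treatment restores the trial rate under confounding.

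## 1. Introduction

Consider two hospitals that want to learn which patients benefit from a new drug. The first assigns the drug by a coin flip. In the second, physicians prescribe it somewhat more often to sicker patients. Both record every covariate that influences the decision, and both analyze their records with the counterfactual regression method of Shalit, Johansson and Sontag (2017).

A patient has covariates $x$, a treatment $t\in\{0,1\}$ and potential outcomes $Y_0,Y_1$, of which only $y=Y_t$ is seen. With $m_t(x)=\mathbb E[Y_t\mid x]$, the goal is the individual treatment effect (ITE) $\tau=m_1-m_0$. CFR models $m_t$ as $h_t\circ\Phi$, with a shared representation $\Phi$ and one "head" $h_t$ per treatment. It minimizes the prediction loss plus $\alpha$ times a distance between the treated and control representations. The case $\alpha=0$ is called TARNet.

*Which hospital gains from the penalty?* One expects the second. Shalit et al. derive the penalty from a bound whose imbalance term vanishes under randomization, and they accordingly describe the method as redundant for trial data. We prove that, in rate of convergence, it is the first.

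The reason is that the algorithm computes the distance between two finite batches. This distance is positive even when the populations coincide, and its size then measures how much noise the heads can fit on $\Phi$. In a trial, CFR therefore penalizes exactly the capacity of its own model. Under confounding, the penalty also charges for the real imbalance of features that the outcomes need. A weight large enough to prevent overfitting then shrinks the signal, and a weight small enough to keep the signal permits overfitting.

Our main contribution is to determine this trade-off up to constants, jointly in the sample size, batch size and imbalance. To our knowledge these are the first matching upper and lower error bounds for CFR, and the first proof that its penalty can improve the rate of TARNet. In our model they also settle the choice of $\alpha$, which Shalit et al. left open. Finally, they suggest a remedy for the second hospital: compute the penalty with artificial, randomized labels.

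## 2. Related work

Much of the theory of balanced representations consists of upper bounds in which imbalance and model complexity are separate terms. Johansson et al. (2022) add sample weights and give finite-sample bounds and conditions for consistency. Liang et al. (2026) note that stronger balancing typically shrinks the effective hypothesis class, and estimate the weight that minimizes an upper bound. We compute how much capacity the penalty removes, and optimize the error itself.

A second line of work shows that balancing can discard needed information (Johansson et al., 2019; Zhang et al., 2020). Melnychuk et al. (2026) ask when it improves efficiency. They conclude that it relies on an inductive bias, namely little heterogeneity where overlap is low. The gain we find has another source, since it is largest when overlap is perfect. Sohn and Chen (2026) study the related question for balancing *weights*, through a population analysis and simulations.

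The discrepancy between two halves of a sample is a classical complexity penalty (Koltchinskii, 2001; Bartlett et al., 2002). Chuang et al. (2021) bound the generalization error of Lipschitz classifiers by the transport cost between two samples of their features. Lemma 1 and Theorem 1 apply these ideas to CFR, and our placebo penalty is a stratified version of that transport cost. Mini-batch transport costs were analyzed by Fatras et al. (2020). Our new results are the exact rates and the lower bounds that hold for all weights at once.

Least squares over large classes can converge more slowly than the minimax rate (Birgé and Massart, 1993), and our lower bound for TARNet is of this kind. Model selection attains faster rates for multi-index regression than those found here (Baraud and Birgé, 2014). Our subject is what the CFR objective achieves.

## 3. Estimating ITE: sharp error bounds

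We first show what the empirical penalty measures, and deduce an upper bound for general representations. We then give matching bounds for linear ones. All proofs are in the appendix.

### 3.1 Problem setup

Let $\mathcal X=[0,1]^d$ with $d\ge3$, and let outcomes lie in $[0,1]$. We observe $n$ independent units from each treatment arm, with covariate densities $p^0$ and $p^1$. The population density is $p=(p^0+p^1)/2$. Constants $c,C>0$ depend only on $d$, and "with high probability" means with probability at least $1-C/n$. We write $\omega_n=n^{-1/2}\log n$.

**Assumption 1.** Ignorability holds, $(Y_0,Y_1)\perp t\mid x$, and $p/2\le p^t\le2$ for $t=0,1$.

The lower bound on $p^t$ says that the propensity score lies in $[1/4,3/4]$.

**Assumption 2.** The representation ranges over a class $\mathcal F$ of 1-Lipschitz maps $\mathcal X\to\mathbb R^q$, where $\mathbb R^q\supseteq\mathbb R^d$. The heads range over all 1-Lipschitz functions $\mathbb R^q\to[0,1]$.

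**Definition 1.** For $f_t=h_t\circ\Phi$ and $\hat\tau=f_1-f_0$, the ITE error and the excess factual loss are
$$\epsilon_{\rm PEHE}=\int(\hat\tau-\tau)^2p\,dx,\qquad \mathcal E(h,\Phi)=\frac12\sum_t\int(f_t-m_t)^2p^t\,dx .$$

For a signed measure $\mu$ of total mass zero, let $\|\mu\|_\Phi=\sup\int g\circ\Phi\,d\mu$, the supremum being over 1-Lipschitz $g$. This is a seminorm, and $\|\mu-\nu\|_\Phi$ is the Wasserstein distance between the images under $\Phi$ of two distributions $\mu,\nu$.

**Definition 2.** Let $\hat p^t_b$ be the empirical distribution of $b$ draws from $p^t$. The *true imbalance* and the *chance imbalance* of $\Phi$ are
$$W(\Phi)=\|p^1-p^0\|_\Phi,\qquad r_b(\Phi)=\sum_t\mathbb E\|\hat p_b^t-p^t\|_\Phi .$$

**Definition 3.** Let $b\le n$ be even. A batch consists of $b$ distinct units from each arm. The *CFR penalty* $\hat W_b(\Phi)$ is the Wasserstein distance between the treated and control representations in a batch, averaged over all batches.

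For the *placebo penalty* $\hat V_b(\Phi)$, split the batch into two halves, each with $b/2$ units from each arm. Then average the distance between the halves over all batches and splits.

For $\hat P\in\{\hat W_b,\hat V_b\}$ the objective is
$$J(h,\Phi)=\frac1{2n}\sum_{i=1}^{2n}\big(y_i-h_{t_i}(\Phi(x_i))\big)^2+\alpha\hat P(\Phi).\tag{1}$$
With $\hat P=\hat W_b$, this is the function that mini-batch training of CFR descends. A *solution* is any pair $(\hat h,\hat\Phi)$ within $1/n$ of the infimum of $J$.

### 3.2 Bounds

**Lemma 1.** For every $\Phi$,
$$\max\{W,\ r_b/4\}\le\mathbb E\hat W_b\le W+r_b,\qquad r_b/4\le\mathbb E\hat V_b\le2r_b .$$

**Theorem 1.** Suppose $\mathcal F$ has an $n^{-1/2}$-net of size $e^H$ in the uniform norm. Fix heads $h^*$ and a map $\Phi^*$ in the closure of $\mathcal F$. With high probability, for every $\alpha\ge0$, every solution of (1) satisfies
$$\frac{\epsilon_{\rm PEHE}}8+\frac\alpha4r_b(\hat\Phi)-4r_n(\hat\Phi)\le\mathcal E(h^*,\Phi^*)+\alpha\,\mathbb E\hat P(\Phi^*)+C(1+\alpha)\Big(\omega_n+\sqrt{H/n}\Big).$$
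In particular, CFR with $b=n$ and $\alpha=16$ satisfies
$$\epsilon_{\rm PEHE}\le 8\,\mathcal E(h^*,\Phi^*)+C\Big(W(\Phi^*)+r_n(\Phi^*)+\omega_n+\sqrt{H/n}\Big).\tag{2}$$

The idea is that the heads can overfit by at most about $4r_n(\hat\Phi)$, and the penalty pays for this amount. Thus (2) involves only the capacity of the representation that we compare with. For linear maps, or networks of fixed architecture with bounded weights, $H=O(\log n)$.

For linear representations the chance imbalance can be computed. Let $A$ be a $d\times d$ matrix with singular values $1\ge\sigma_1\ge\dots\ge\sigma_d$, and put
$$\gamma_b(A)=\max_{1\le l\le d}\Big(\frac{\sigma_1\cdots\sigma_l}{b}\Big)^{1/l}.$$

**Lemma 2.** For every integer $b\ge2$, $\ c\,\gamma_b(A)\le r_b(A)\le C(\gamma_b(A)+\omega_b)$.

A projection of rank $k$ has $\gamma_b=b^{-1/k}$, so chance imbalance is a penalty on dimension. For example, take a trial whose outcomes are 1-Lipschitz functions of an unknown rank-two projection. Then (2) gives linear CFR the error $O(n^{-1/2}\log n)$ in every dimension $d$. Up to the logarithm, this is the minimax rate even when the projection is known (Stone, 1982).

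**Definition 4.** $\mathcal P(k,\delta)$ is the set of problems satisfying Assumption 1 in which $m_t(x)=h^*_t(\Pi x)$ for some heads $h^*$ and some orthogonal projection $\Pi$ of rank $k$ with $W(\Pi)\le\delta$.

**Theorem 2.** Let $\mathcal F$ be any set of $d\times d$ matrices of operator norm at most one that contains the invertible matrices of norm one. There are constants $b_0,c_0,C_*$, depending only on $d$, with the following property. Let $3\le k<d$, $\ 0\le\delta\le1/6$ and $b_0\le b\le n$, and put
$$\rho=n^{-1/d}\,\frac{\delta+b^{-1/k}}{\delta+b^{-1/d}},\qquad \alpha_*=C_*\Big(\frac bn\Big)^{1/d},\qquad \alpha_0=\frac{c_0\,n^{-1/d}}{\delta+b^{-1/d}} .$$
Each statement below holds with high probability, for all CFR solutions.

**(a)** On every problem in $\mathcal P(k,\delta)$, the weight $\alpha=0$ gives $\epsilon_{\rm PEHE}\le Cn^{-1/d}$. Using $\alpha_*$ when $\delta\le b^{-1/d}$, and $0$ otherwise, gives $\epsilon_{\rm PEHE}\le C\rho$.

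**(b)** There is a problem in $\mathcal P(k,\delta)$ on which $\epsilon_{\rm PEHE}\ge c\rho$ simultaneously for all $\alpha\ge0$.

**(c)** For each $\alpha$ there is a problem in $\mathcal P(k,\delta)$ on which
$$\epsilon_{\rm PEHE}\ge\begin{cases}c\,n^{-1/d},&\alpha\le\alpha_0,\\ c\min\{n^{-1/d},\ \alpha(\delta+b^{-1/k})\},&\alpha>\alpha_0.\end{cases}$$

The smallest class allowed in the theorem consists of the linear maps that are invertible and Jacobian-normalized, as Shalit et al. require. Part (b) covers every method of tuning $\alpha$, including one that knows $\tau$.

For the lower bounds we use outcomes that have slope one almost everywhere. Accurate heads must spend nearly all of their Lipschitz constant on the signal, so they can fit little noise. For small $\alpha$ they lose to a model that fits only noise. For large $\alpha$ they lose to a constant model. We show that these two ranges cover all weights.

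The theorem has several consequences.

*When the penalty helps.* TARNet has the exact rate $n^{-1/d}$. CFR improves on it by an unbounded factor if and only if $b\to\infty$ and $\delta\,b^{1/d}\to0$. In words, the true imbalance of the relevant features must be negligible next to the chance imbalance of the raw covariates in one batch.

*Weight and batch size.* In that regime, (c) shows that only weights of order $(b/n)^{1/d}$ attain $\rho$. This order does not depend on $k$ or $\delta$. In a trial, the rate moves from $n^{-1/d}$ for bounded batches to $n^{-1/k}$ for full batches.

*The choice of distance.* The slow convergence of the empirical Wasserstein distance is what makes it useful here. The full-batch maximum mean discrepancy (MMD) with a bounded kernel and a fixed weight leaves the worst-case error at least $cn^{-1/d}$, even in a trial (Remark A1).

## 4. Algorithm for estimating ITE

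By Lemma 1, the placebo penalty keeps the chance imbalance and drops the true imbalance. Using it changes one step of CFR and needs no propensity model.

**Algorithm 1: counterfactual regression with placebo labels.** Repeat:

1. Draw a batch of $b$ treated and $b$ control units.
2. In each arm, give a random half of the batch the placebo label 1, and the rest the label 0.
3. Compute the squared loss using the true treatments.
4. Compute the Wasserstein distance between the representations of the two placebo groups.
5. Take a gradient step on the loss plus $\alpha$ times this distance, within the constraints of Assumption 2.

**Corollary 1.** In the setting of Theorem 2, use $\hat P=\hat V_b$ and $\alpha=\alpha_*$. On every problem in $\mathcal P(k,\delta)$, with high probability, every solution $(\hat h,\hat A)$ satisfies
$$\epsilon_{\rm PEHE}\le C\,(b/n)^{1/d}\,b^{-1/k},\qquad \sigma_1(\hat A)\cdots\sigma_{k+1}(\hat A)\le C\,b^{-1/k}.$$
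The same holds for CFR when $\delta\le b^{-1/k}$.

With full batches and fixed $\delta>0$, placebo labels therefore give the rate $n^{-1/k}$, where true labels give $n^{-1/d}$ at best.

The second inequality says that the learned representation flattens to at most $k$ dimensions. Shalit et al. observed strip-like representations when training with the Wasserstein penalty. The corollary shows that such flattening needs no true imbalance at all.

## 5. A smooth example with general representations

The hard problems in Theorem 2 vary with $n$, and the representations are linear. The reversal depends on neither feature. Fix $\delta\in[0,1/6]$ and let
$$p^t(x)=1+3\delta(2t-1)(2x_1-1).\tag{3}$$
Let $Y_0=0$ and $Y_1=\frac12+\frac{x_1}4+\xi$, where $\xi=\pm\frac14$ is an independent fair sign. The covariates are uniform, and both the propensity score and the effect are linear in $x_1$.

**Theorem 3.** Let $\mathcal F$ be any class of 1-Lipschitz maps that contains the identity and is closed under multiplication by scalars in $(0,1]$. Add the head penalty $\lambda(\operatorname{Lip}h_0+\operatorname{Lip}h_1)$ to the CFR objective. For $\delta>0$ there is $\kappa=\kappa(d,\delta)>0$ such that, for large $n$, with high probability,
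$$\epsilon_{\rm PEHE}\ge\kappa^2n^{-2/d}$$
for all $\alpha,\lambda\ge0$, all batch sizes and all solutions. For $\delta=0$ the same holds with $\alpha=0$.

Suppose that $\mathcal F$ also contains the projection on $x_1$ and has $H=O(\log n)$. One example is the set of 1-Lipschitz ReLU networks with a fixed, sufficiently wide architecture and weights in $[-1,1]$. Theorem 3, and Theorem 1 with $b=n$ and $\alpha=16$, give the following errors.

| | Trial ($\delta=0$) | Confounded ($\delta>0$) |
|---|---|---|
| TARNet | $\gtrsim n^{-2/d}$ | $\gtrsim n^{-2/d}$ |
| CFR, best weight | $\lesssim n^{-1/2}\log n$ | $\gtrsim n^{-2/d}$ |
| Placebo labels | $\lesssim n^{-1/2}\log n$ | $\lesssim n^{-1/2}\log n$ |

The gaps are polynomial in $n$ for all $d\ge5$.

## 6. Conclusion

The Wasserstein penalty of CFR is, up to constants, the sum of a true imbalance and a chance imbalance. In our model the second term produces the gain in rate and the first takes it away. Placebo labels separate the two.

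Our results concern near-global minimizers, exact transport costs, Lipschitz heads and equal arms. The constants depend on $d$, and we have run no experiments. We also assume overlap bounded away from zero. Where overlap fails, the true imbalance may do useful work, and it remains open how best to weight the two terms separately.

## Appendix A. Proofs

### A.1 Notation and auxiliary lemmas

> **Notation.** $\mathbb P_t[\cdot]$ is the average over the $n$ units of arm $t$. The noise is $\xi=y-m_t(x)$. The norms $L^1,L^2$ refer to Lebesgue measure on $\mathcal X$. We put $\pi_l=\sigma_1\cdots\sigma_l$ and $\pi_0=1$. A contraction is a matrix of operator norm at most one.

We use two published inequalities.

*Concentration* (McDiarmid, 1989, with a union bound). Suppose each of $M$ statistics changes by at most $C/n$ when one unit is replaced. Then with high probability all of them are within $C'\sqrt{\log(Mn)/n}$ of their means. This applies to suprema of averages of bounded functions. It also applies to $\hat W_b(\Phi)$ and $\hat V_b(\Phi)$: a unit belongs to a fraction $b/n$ of the batches, and moves each of their distances by at most $\sqrt d/b$.

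*Poincaré inequality* (Payne and Weinberger, 1960; Bebendorf, 2003). If $Q$ is a bounded convex domain and $g$ is Lipschitz with mean $g_Q$ on $Q$, then $\int_Q(g-g_Q)^2\le\operatorname{diam}(Q)^2\int_Q|\nabla g|^2$.

The losses, the penalties, $W$ and $r_b$ are all $C$-Lipschitz in $\Phi$ for the uniform norm. In particular, $J$ has the same infimum over $\mathcal F$ and over its closure.

The first lemma says that functions with a small average gradient fit little noise. Its proof combines the multiscale argument of Dudley (1969) with the Poincaré inequality.

**Lemma A1.** Let $A$ be an invertible contraction and $0<\eta\le1$. Let $\mathcal G$ be the set of 2-Lipschitz functions $g$ with $|g|\le\sqrt d$ on $A\mathcal X$ and $\int_{\mathcal X}|\nabla g(Ax)|^2dx\le4\eta^2$. Let $(x_i,\xi_i)$, $i\le n$, be i.i.d., where $n\ge2$, $x_i$ has density at most 2, $|\xi_i|\le1$ and $\mathbb E[\xi_i\mid x_i]=0$. Then
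$$\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_i\xi_i\,g(Ax_i)\le C\big(\eta^{2/d}\gamma_n(A)+\omega_n\big).$$

*Proof.* Let $\mu$ be the uniform distribution on $A\mathcal X$, let $\nu=n^{-1}\sum_i\xi_i\delta_{Ax_i}$, and write $\gamma=\gamma_n(A)$. Partition $A\mathcal X$ by the dyadic grid of side $2^{-j}$ aligned with the left singular vectors of $A$, ignoring null cells. The cells are convex, and their number satisfies
$$N_j\le\prod_{l=1}^d\big(2+\sqrt d\,\sigma_l2^j\big)\le C\sum_{l=0}^d\pi_l2^{jl}\le C\Big(4^j+n\sum_{l=3}^d(2^j\gamma)^l\Big).$$
If $\phi$ is constant on the cells $Q$ of level $j$, the Cauchy–Schwarz inequality gives
$$\Big|\int\phi\,d\nu\Big|\le\|\phi\|_{L^2(\mu)}S_j,\qquad S_j^2=\sum_Q\frac{\nu(Q)^2}{\mu(Q)} .$$
Since $\mathbb E\nu(Q)^2\le2\mu(Q)/n$, we have $\mathbb ES_j\le\sqrt{2N_j/n}$.

Let $g_j$ be the average of $g$ on the cells of level $j$. Then $|g_0|\le\sqrt d$ and $|g-g_j|\le C2^{-j}$. By the Poincaré inequality,
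$$\|g_j-g_{j-1}\|_{L^2(\mu)}\le\|g-g_{j-1}\|_{L^2(\mu)}\le C\eta2^{-j}.$$
Put $v=\max\{\eta^{2/d}\gamma,\ n^{-1/2}\}$, and let $K$ be the least integer with $2^{-K}\le v$. Telescoping up to level $K$ bounds the expected supremum by
$$C\Big(n^{-1/2}+v+\eta\sum_{j=1}^K2^{-j}\sqrt{N_j/n}\Big)\le C\Big(\omega_n+v+\eta v\sum_{l=3}^d(\gamma/v)^{l/2}\Big).$$
Finally, $(\gamma/v)^{l/2}\le\eta^{-l/d}\le1/\eta$. ∎

**Lemma A2.** Suppose the noise in arm $t$ is an independent fair sign $\pm\frac14$. There is $c_1>0$ such that, for large $n$, with high probability, some 1-Lipschitz function $g_t$ on $\mathbb R^d$ satisfies $|g_t|\le n^{-1/d}$ and $\mathbb P_t[\xi g_t]\ge c_1n^{-1/d}$.

*Proof.* Choose $w=cn^{-1/d}\le n^{-1/d}$ so that every ball of radius $2w$ has $p^t$-mass at most $1/(2n)$. Call a unit isolated if no other unit of its arm lies within distance $2w$. Each unit is isolated with probability at least $1/2$.

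Sum the cones $\operatorname{sign}(\xi_i)(w-|x-x_i|)_+$ over the isolated units. Their supports are disjoint, so the sum $g$ is 1-Lipschitz and bounded by $w$. It vanishes at the other units of the arm, so $\mathbb E\,\mathbb P_t[\xi g]\ge w/8$. The supremum of $\mathbb P_t[\xi g]$ over all admissible $g$ therefore has mean at least $w/8$. It concentrates within $C\omega_n=o(n^{-1/d})$ of its mean. ∎

### A.2 General representations

*Proof of Lemma 1.* Write $\|\cdot\|=\|\cdot\|_\Phi$ and $r_b^t=\mathbb E\|\hat p_b^t-p^t\|$. We have $\mathbb E\hat W_b=\mathbb E\|\hat p_b^1-\hat p_b^0\|$. This is at most $W+r_b$ by the triangle inequality, and at least $W$ by Jensen's inequality. If $\tilde p_b^t$ is an independent copy of $\hat p_b^t$, then
$$r_b^t\le\mathbb E\|\hat p_b^t-\tilde p_b^t\|\le2\,\mathbb E\|\hat p_b^t-\hat p_b^{1-t}\| .$$
Summing over $t$ gives $r_b\le4\,\mathbb E\hat W_b$.

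Next, $r_b\le r_{b/2}\le2r_b$. The first inequality is the triangle inequality, and the second is Jensen's inequality conditionally on half of the sample.

The two placebo groups are independent copies of $(\hat p^0_{b/2}+\hat p^1_{b/2})/2$. Hence $\mathbb E\hat V_b\le r_{b/2}\le2r_b$. Conditioning on the arm-$t$ part of one group gives $\mathbb E\hat V_b\ge r^t_{b/2}/2$ for each $t$. Thus $\mathbb E\hat V_b\ge r_{b/2}/4\ge r_b/4$. ∎

*Proof of Theorem 1.* Let $\hat L$ be the loss term of (1), and $L$ its expectation. Then $L-\mathcal E$ does not depend on $(h,\Phi)$. Put $U(\Phi)=\sup_h(L-\hat L)(h,\Phi)$.

Let $\zeta_i$ be independent fair signs. The squared loss is 2-Lipschitz on $[0,1]$, so symmetrization and contraction (Ledoux and Talagrand, 1991) give
$$\mathbb EU(\Phi)\le2\sum_t\mathbb E\sup_{h_t}\mathbb P_t[\zeta\,h_t\circ\Phi].$$
Subtracting its $p^t$-mean from $h_t\circ\Phi$ changes the expected supremum by at most $n^{-1/2}$. By Jensen's inequality and symmetry, the centered expected supremum is at most $\mathbb E\|\hat p_n^t-\tilde p_n^t\|_\Phi\le2r_n^t$. Thus $\mathbb EU(\Phi)\le4r_n(\Phi)+4n^{-1/2}$.

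Let $\Delta=C(\omega_n+\sqrt{H/n})$. Apply concentration on a net of $\mathcal F$, and use Lemma 1. With high probability, every $\Phi\in\mathcal F$ satisfies
$$U(\Phi)\le4r_n(\Phi)+\Delta,\qquad\hat P(\Phi)\ge r_b(\Phi)/4-\Delta,$$
and also
$$J(h^*,\Phi^*)\le L(h^*,\Phi^*)+\alpha\,\mathbb E\hat P(\Phi^*)+(1+\alpha)\Delta .$$
Insert these in $J(\hat h,\hat\Phi)\le J(h^*,\Phi^*)+1/n$. The theorem follows because
$$\epsilon_{\rm PEHE}\le2\sum_t\int(f_t-m_t)^2p\,dx\le8\,\mathcal E .\qquad∎$$

### A.3 Linear representations: upper bounds

*Proof of Lemma 2.* For the upper bound we may assume, by continuity, that $A$ is invertible. Normalize the test functions by $g(0)=0$, symmetrize, and apply Lemma A1 with $\eta=1$.

For the lower bound, fix $l$ with $\pi_l>0$. The set $\{x\in\mathcal X:|A(x-x_i)|\le u\}$ lies in a box with sides $2u/\sigma_1,\dots,2u/\sigma_l$ and remaining sides $2\sqrt d$. Its $p^t$-mass is thus at most $Cu^l/\pi_l$. For $u=c(\pi_l/b)^{1/l}$, any $b$ such sets have total mass at most $1/2$. Every transport from the image of $p^t$ to the image of $\hat p^t_b$ must then move half of the mass by at least $u$. ∎

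The definition of $\gamma$ and $b\le n$ give
$$\gamma_n(A)\le(b/n)^{1/d}\gamma_b(A),\qquad\gamma_b(A)\le b^{-1/d}.\tag{4}$$
For $3\le k<d$ we also have
$$n^{-1/3}\le n^{-1/k}\le(b/n)^{1/d}b^{-1/k}\le\rho\le n^{-1/d}.\tag{5}$$

*Proof of Theorem 2(a) and Corollary 1.* Apply Theorem 1 with the true heads and $\Phi^*=\Pi$. Here $H\le C\log n$, $\ \mathcal E(h^*,\Pi)=0$ and $r_b(\Pi)\le Cb^{-1/k}$.

For $\alpha=0$ we obtain $\epsilon_{\rm PEHE}\le32\,r_n(\hat A)+C\omega_n\le Cn^{-1/d}$. When $\delta>b^{-1/d}$ we have $n^{-1/d}\le2\rho$.

By Lemma 2 and (4), $r_n(A)\le C'(b/n)^{1/d}r_b(A)+C\omega_n$ for every contraction $A$. Take $C_*=32C'$. Then Theorem 1, Lemma 1 and (5) give
$$\epsilon_{\rm PEHE}+\alpha_*r_b(\hat A)\le C\alpha_*(\delta+b^{-1/k}),$$
and the term $\delta$ is absent for the placebo penalty. The right side is at most $C\rho$ when $\delta\le b^{-1/d}$. This proves the error bounds.

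In both cases of the corollary we also get $\gamma_b(\hat A)\le Cb^{-1/k}$. The term $l=k+1$ of $\gamma_b$ then gives $\pi_{k+1}\le Cb^{-1/k}$. ∎

### A.4 Linear representations: lower bounds

Let $1/s$ be a large even integer. Define
$$\psi(z)=\operatorname{dist}(z,2s\mathbb Z)-\frac s2,\qquad\varphi(x)=\frac1{\sqrt k}\sum_{j=1}^k\psi(x_j).$$
Then $|\nabla\varphi|=1$ almost everywhere and $\varphi^2\le ds^2/4$. The problem $P_s$ has the densities (3), the means $m_1=\frac12+\varphi$ and $m_0=\frac12-\varphi$, and independent fair noise $\pm\frac14$.

Under (3), the two arms differ only in the law of $x_1$. These two laws are stochastically ordered, and their means differ by $\delta$. Hence, with $e_j$ the coordinate vectors, every contraction satisfies
$$\delta|Ae_1|\le W(A)\le\delta .\tag{6}$$
So $P_s\in\mathcal P(k,\delta)$. Since $p$ is uniform, $\epsilon_{\rm PEHE}=\|\hat\tau-\tau\|_{L^2}^2$.

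Fix $0<\eta\le1/(2\sqrt d)$, to be chosen below, and put $\varepsilon=\eta^4/(144d)$. Call a pair of heads *accurate for $A$* if $\|(h_1-h_0)\circ A-\tau\|_{L^2}\le2\varepsilon s$.

**Lemma A3.** If $h$ is accurate for an invertible contraction $A$, then
$$\int_{\mathcal X}|\nabla h_t(Ax)-A\nabla m_t(x)|^2dx\le\eta^2\qquad(t=0,1).$$
Moreover, $|Av|\ge1/(2\sqrt d)$ for every unit vector $v\in\operatorname{span}(e_1,\dots,e_k)$.

*Proof.* Let $u=\tau-\hat\tau$, which is 4-Lipschitz, and let
$$D_t=1-\nabla m_t\cdot\nabla f_t=1-(A\nabla m_t)\cdot\nabla h_t(Ax).$$
All four vectors here have norm at most one. Therefore
$$|\nabla f_t-\nabla m_t|^2\le2D_t,\qquad|\nabla h_t(Ax)-A\nabla m_t|^2\le2D_t.\tag{7}$$
Since $\tau=2\varphi$, we also have $D_0+D_1=\nabla\varphi\cdot\nabla u$.

Let $\chi(z)=\min\{1,\ \operatorname{dist}(z,s\mathbb Z)/(s\sqrt\varepsilon)\}$. The function $\chi\psi'$ is Lipschitz with constant $1/(s\sqrt\varepsilon)$ and vanishes at 0 and 1. Also $\int_0^1(1-\chi)=\sqrt\varepsilon$. Split $\psi'=\chi\psi'+(1-\chi)\psi'$ and integrate the first part by parts in $x_j$:
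$$\int\psi'(x_j)\,\partial_ju\,dx\le\frac{\|u\|_{L^1}}{s\sqrt\varepsilon}+4\sqrt\varepsilon\le6\sqrt\varepsilon .$$
Thus $\int(D_0+D_1)\le6\sqrt{k\varepsilon}\le\eta^2/2$, and (7) gives the first claim.

The functions $\psi'(x_j)$ are orthonormal, so $\|\partial_v\varphi\|_{L^2}=k^{-1/2}$. Using (7) again,
$$|Av|\ge\|\partial_vf_1\|_{L^2}\ge k^{-1/2}-\eta\ge1/(2\sqrt d).\qquad∎$$

**Lemma A4.** The constants $c_0,\eta,b_0$ and $c_*>0$ can be chosen so that the following holds with high probability under $P_s$, whenever $n^{-1/2}\le s^2\le c_0n^{-1/d}$. If a CFR solution for some $\alpha\ge0$ has $\epsilon_{\rm PEHE}\le\varepsilon^2s^2$, then
$$\alpha>\alpha_0\qquad\text{and}\qquad c_*\,\alpha(\delta+b^{-1/k})\le s^2 .$$

*Proof.* We choose $c_0$ first, then $\eta$, then $b_0$. A large $b_0$ makes both $b$ and $n$ large. Since $\xi^2=1/16$, we can work with
$$J^\circ=J-\frac1{16}=\frac12\sum_t\mathbb P_t[(f_t-m_t)^2]-\sum_t\mathbb P_t[\xi(f_t-m_t)]+\alpha\hat W_b .$$
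None of the events used below depends on $\alpha$.

*Step 1: two competitors.* Take constant heads $\frac12$ and the projection on $x_d$, which lies in the closure of $\mathcal F$. This projection has $W=0$ and $r_b\le C\omega_b$. By Lemma 1 and concentration,
$$\inf J^\circ\le ds^2+C\omega_n+C\alpha\omega_b.\tag{8}$$

Next take the identity matrix and the heads $\frac12+g_t$ from Lemma A2. This gives
$$\inf J^\circ\le\frac{ds^2}2+2n^{-2/d}-2c_1n^{-1/d}+C\omega_n+C_1\alpha(\delta+b^{-1/d}).$$
Set $c_0=\min\{c_1/d,\ c_1/(2C_1)\}$. For large $n$ it follows that
$$\inf J^\circ\le-\frac{c_1}2\,n^{-1/d}\qquad\text{whenever }\alpha\le\alpha_0.\tag{9}$$

*Step 2: the objective of an accurate solution.* Take a set of at most $n^C$ invertible contractions that approximates every contraction within $n^{-1/2}$, uniformly on $\mathcal X$. For each $A$ in this net that has accurate heads, let
$$Z(A)=\sup_{h\text{ accurate for }A}\ \sum_t\mathbb P_t[\xi(h_t\circ A-m_t)].$$
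The set of accurate heads is nonrandom. Fix one member $h^\circ$, whose noise term has mean zero. By Lemma A3, for every accurate $h$ the differences $h_t-h_t^\circ$ belong to the class $\mathcal G$ of Lemma A1. That lemma and concentration give, simultaneously over the net,
$$Z(A)\le C_2\,\eta^{2/d}\gamma_n(A)+C\omega_n .$$

For the same matrices, Lemma A3 and (6) give
$$\gamma_b(A)\ge\frac{b^{-1/k}}{2\sqrt d},\qquad W(A)\ge\frac{\delta}{2\sqrt d}.\tag{10}$$
By Lemmas 1 and 2 and concentration, $\hat W_b(A)\ge2c_2(\delta+\gamma_b(A))-C\omega_n$. The constants $c_2$ and $C_2$ do not depend on $\eta$.

Now let $(\hat h,\hat A)$ be a solution with $\epsilon_{\rm PEHE}\le\varepsilon^2s^2$, and let $A$ approximate $\hat A$ in the net. Since $2n^{-1/2}\le\varepsilon s$, the heads $\hat h$ are accurate for $A$. Replacing $\hat A$ by $A$ changes the loss and $\hat W_b$ by at most $Cn^{-1/2}$. By (10), the errors of order $\omega_n$ in the penalty are at most $c_2\gamma_b(A)$ once $b_0$ is large. Hence
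$$J^\circ(\hat h,\hat A)\ge c_2\,\alpha(\delta+\gamma_b(A))-C_2\,\eta^{2/d}\gamma_n(A)-C\omega_n.\tag{11}$$
Choose $\eta$ so that $C_2\eta^{2/d}\le\min\{c_1/4,\ c_0c_2/2\}$.

*Step 3: small weights.* Since $\gamma_n(A)\le n^{-1/d}$, (11) gives $J^\circ(\hat h,\hat A)\ge-\frac{c_1}4n^{-1/d}-C\omega_n$. If $\alpha\le\alpha_0$, this contradicts (9) for large $n$. So $\alpha>\alpha_0$.

*Step 4: large weights.* By the two inequalities in (4),
$$\gamma_n(A)\le n^{-1/d}\,\frac{\gamma_b(A)}{b^{-1/d}}\le n^{-1/d}\,\frac{\delta+\gamma_b(A)}{\delta+b^{-1/d}}\le\frac\alpha{c_0}(\delta+\gamma_b(A)).$$
So the second term of (11) is at most half of the first. Comparing with (8) and using (10),
$$\frac{c_2}{4\sqrt d}\,\alpha(\delta+b^{-1/k})\le ds^2+C\omega_n+C\alpha\omega_b .$$
The left side is at least $c\,\alpha b^{-1/3}$. It is also at least $c\,n^{-1/3}$, by (5) and the identity $\alpha_0(\delta+b^{-1/k})=c_0\rho$. For large $b_0$, each of the last two terms is therefore at most a quarter of the left side. The claim follows. ∎

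*Proof of Theorem 2(b) and (c).* For every small $a>0$ there is an $s$ with $1/s$ even and $a/4\le s^2\le a$. We apply Lemma A4 with the following values of $a$. By (5), each gives $n^{-1/2}\le s^2\le c_0n^{-1/d}$ once $b_0$ is large.

For (b), take $a=c_0\min\{1,c_*/2\}\,\rho$. Every $\alpha>\alpha_0$ has $c_*\alpha(\delta+b^{-1/k})>c_*c_0\rho>s^2$. So no weight satisfies both conclusions of the lemma, and every solution has error greater than $\varepsilon^2s^2\ge c\rho$.

For (c) with $\alpha\le\alpha_0$, take $a=c_0n^{-1/d}$. The first conclusion of the lemma fails. For (c) with $\alpha>\alpha_0$, take $a=\min\{c_0n^{-1/d},\ c_*\alpha(\delta+b^{-1/k})/2\}$. The second conclusion fails. In both cases every solution has error greater than $\varepsilon^2a/4$. ∎

**Remark A1.** Step 3 uses only two facts about the weighted penalty: it is nonnegative, and at the identity it is at most $c_1n^{-1/d}/2$. For $\delta=0$, the problem $P_s$ is a trial, and the full-batch MMD at the identity is $O(\omega_n)$ with high probability for any bounded kernel. So with any fixed weight, the lower bound $cn^{-1/d}$ holds for the MMD penalty for large $n$.

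### A.5 The smooth example

*Proof of Theorem 3.* Let $u=\hat\tau-\tau$, which is 3-Lipschitz and bounded by 2, and let $E=\mathbb P_0|u|+\mathbb P_1|u|$.

*Step 1: from the population to the sample.* We claim that for every $\theta>0$ there is $\kappa>0$ such that, for large $n$, with high probability, every such function $u$ satisfies
$$\|u\|_{L^2}\le\kappa n^{-1/d}\ \Longrightarrow\ E\le\theta n^{-1/d}.\tag{12}$$
Partition $\mathcal X$ into cubes $Q$ of side $w$, and compare $|u|$ with its average on each cube. This gives
$$\mathbb P_t|u|\le3\sqrt d\,w+\|u\|_{L^2}\Big(w^{-d}\sum_Q\mathbb P_t[\mathbf 1_Q]^2\Big)^{1/2}.$$
The expression in parentheses has mean at most $2+1/(nw^d)$. Take $w$ to be a small multiple of $\theta n^{-1/d}$, and then take $\kappa$ small. The supremum of $E$ over the functions in (12) then has mean at most $\theta n^{-1/d}/2$, and concentration proves the claim.

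Suppose from now on that a solution has $\|u\|_{L^2}\le\kappa n^{-1/d}$. Write $\Lambda=\operatorname{Lip}\hat h_0+\operatorname{Lip}\hat h_1$.

*Step 2: both penalties are bounded below.* The function $(\hat h_1-\hat h_0)/2$ is 1-Lipschitz. Testing every batch with it gives
$$\hat W_b(\hat\Phi)\ge\tfrac12\big(\mathbb P_1[\hat\tau]-\mathbb P_0[\hat\tau]\big)\ge\tfrac12\big(\delta/4-C\omega_n-E\big).$$
If $\delta>0$, this is at least $\delta/10$ for large $n$.

Next, $\tau(x+e_1/2)-\tau(x)=1/8$. Averaging the same increment of $\hat\tau$ over $x_1\le1/2$ gives
$$\Lambda\ge\operatorname{Lip}\hat\tau\ge\tfrac14-4\|u\|_{L^1}\ge\tfrac18 .$$

*Step 3: both weights are small.* Let $v=n^{-1/2}$, and consider two admissible changes to the solution.

- Replace $\hat\Phi$ by $(1-v)\hat\Phi$ and $\hat h_t$ by $(1-v)\hat h_t(\cdot/(1-v))$. This multiplies $\hat W_b$ by $1-v$ and preserves $\Lambda$.
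- Replace $\hat h_t$ by $(1-v)\hat h_t$. This multiplies $\Lambda$ by $1-v$ and preserves $\hat W_b$.

Both replace $f_t$ by $(1-v)f_t$. Since $Y_0=0$, the loss increases by at most $v\,\mathbb P_1[(y-f_1)f_1]+v^2$. Neither change can lower the objective by more than $1/n=v^2$, so
$$\max\{\alpha\hat W_b(\hat\Phi),\ \lambda\Lambda\}\le\mathbb P_1[(y-f_1)f_1]+2v .$$

Put $g=f_1-m_1$, with negative part $g_-$. As $\frac14\le m_1-\xi\le1$, on the treated arm we have
$$(y-f_1)f_1=\xi m_1-(m_1-\xi)g-g^2\le\xi m_1-\tfrac14|g|+\tfrac54g_- .$$
Moreover $u=g-f_0\le g$, so $g_-\le|u|$. By concentration of $\mathbb P_1[\xi m_1]$,
$$\max\{\alpha\hat W_b(\hat\Phi),\ \lambda\Lambda\}+\tfrac14\mathbb P_1|g|\le\tfrac54E+C\omega_n .$$
Combine this with Step 2 and (12), recalling that $\alpha=0$ if $\delta=0$. For a constant $C_\delta$ depending only on $d$ and $\delta$,
$$\alpha+\lambda+\mathbb P_1|g|\le C_\delta\big(\theta n^{-1/d}+\omega_n\big).\tag{13}$$

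*Step 4: fitting noise does better.* The objective of the solution is at least
$$\tfrac12\mathbb P_1[(\xi-g)^2]\ge\tfrac1{32}-\tfrac14\mathbb P_1|g| .$$
Compare it with the identity representation and the heads $h_0=0$ and $h_1=m_1+g_1/2$. Here $g_1$ is from Lemma A2, and $h_1$ is extended from $\mathcal X$ by nearest-point projection. This pair has objective at most
$$\tfrac1{32}-\tfrac{c_1}2n^{-1/d}+n^{-2/d}+\alpha\sqrt d+\lambda .$$
By (13), for small $\theta$ and large $n$ this is lower than the objective of the solution by more than $1/n$, a contradiction. None of the events used depends on $\alpha$, $\lambda$ or $b$. ∎
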